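# Output-Optimal Tensor Calculus for the Rigid-Body Dynamics of Trees and Bounded-Treewidth Closed Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efficient algorithms for derivatives of rigid-body dynamics have been derived one quantity at a time. This paper gives one algorithm for every tensor formed from inverse or forward dynamics by a fixed number of differentiations, products, contractions, and matrix inversions. It applies to kinematic trees, and to closed chains with independent constraints whose connectivity graph has bounded treewidth. For $N$ bodies, it returns all $Z$ nonzero entries in $\mathcal O(N+Z)$ operations, or any requested entry in $\mathcal O(1)$ operations after $\mathcal O(N)$ preprocessing. Every scalar or vector of this kind therefore costs $\mathcal O(N)$, however large its intermediate tensors are. For the partial derivatives of the dynamics themselves, the cost of an entry is shown to be polynomial in the order of differentiation. A restriction on connectivity is needed: on planar grid mechanisms, evaluating scalar expressions is as hard as counting cliques. All bounds count exact arithmetic operations, with constants that depend on the expression and the treewidth.

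## I. Introduction

Optimization-based control and estimation use a growing list of quantities derived from inverse dynamics (ID) and forward dynamics (FD). The dynamics of a tree with $N$ bodies can be evaluated in $\mathcal O(N)$ operations [2], but each derived quantity has needed its own algorithm. Examples include first-order partial derivatives [3], [4], Christoffel symbols [5], high-order time derivatives [6], and the gradient of the mass-matrix determinant [7].

Singh, Russell, and Wensing [1] obtained the second-order partials of ID in $\mathcal O(Nd^2)$ operations for a tree of depth $d$. They identified the shortage of tools for dynamics tensors as the main obstacle, and left closed chains for future work. They later treated FD [8] and contact dynamics [9]. The product of the second-order tensor with a fixed vector now costs $\mathcal O(Nd)$ for ID [10] and $\mathcal O(N^2)$ for FD [11], [12]. First-order algorithms have been adapted to closed chains through constraint embedding [13].

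Automatic differentiation (AD) [14] is general, but it spends $\mathcal O(N)$ operations on each sweep, and a trace or norm of a derivative tensor takes many sweeps. It also scales poorly with the order. A mixed partial of an implicit function in $k$ distinct variables is normally found from one linear solve per subset of the variables [15]. For general programs the problem is #P-hard, since applying $\partial^k/\partial x_1\cdots\partial x_k$ to $\prod_{i=1}^k\sum_j A_{ij}x_j$ gives the permanent of $A$ [16].

The formulas of [1] produce each entry from a few stored vectors and matrices, and the algorithm visits only entries that can be nonzero. This paper shows that both properties extend to the whole tensor calculus of the dynamics. Let $w$ be the treewidth of the connectivity graph, so that $w=1$ for a tree. Under the regularity assumptions and exact-arithmetic model of Sec. II, we prove the following.

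1. For fixed $w$, any fixed tensor expression is evaluated in time proportional to $N$ plus its number of nonzero entries. Single entries cost $\mathcal O(1)$ after linear preprocessing (Theorem 1). Entries that vanish by cancellation cost nothing, and no genericity is assumed.
2. After $N(wk)^{\mathcal O(w)}$ operations, any partial derivative of ID or FD of order at most $k$ is available in $(wk)^{\mathcal O(w)}$ operations (Theorem 2).
3. On any minor-closed family of connectivity graphs with unbounded treewidth, the underlying representation cannot have bounded width, and scalar expressions can count cliques (Theorem 3).

Several ingredients are known. Sparse body-level formulations of the dynamics are standard [2], [17]. Our representation is a variant of hierarchical tensor formats [18] and weighted tree automata, with their usual rules for sums and products. Its inversion rule follows the idea of semiseparable solvers [19]. General evaluation theorems exist for logical queries on sparse structures [20], [21], and the answers to Boolean automaton queries on trees can be listed with constant delay [22]. Real-valued tensors add the difficulty of cancellation. Lemma 3 follows the idea of factorization forests [23], [24], which have also been developed for matrices [25]. Theorem 2 uses Lagrange–Good inversion [26], [27], in the spirit of its field-theoretic interpretation [28]. To our knowledge, the three theorems are new, as are the listing procedure of Lemma 4 and the polynomial width bound of Proposition 2.

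Sec. II writes the dynamics in local form, and Sec. III introduces the representation. Sec. IV constructs it for derivatives, and Sec. V extracts the entries. Sec. VI gives examples and lower bounds.

## II. Rigid-Body Dynamics Background

**Rigid-Body Dynamics:** A mechanism has $N$ moving bodies, attached to the ground by a spanning tree of joints. As in [1], the configurations of each joint form a subgroup of $SE(3)$. We describe them in a local chart. There may also be $\mathcal O(N)$ *closures*, such as loop joints or bilateral contacts. Each closure imposes at most six smooth equations on the poses of two bodies, one of which may be the ground. The equations of motion are

$$
\boldsymbol M\ddot{\boldsymbol q}+\boldsymbol C\dot{\boldsymbol q}+\boldsymbol g=\boldsymbol\tau+\boldsymbol J^\top\boldsymbol\mu,
\qquad
\boldsymbol J\ddot{\boldsymbol q}+\dot{\boldsymbol J}\dot{\boldsymbol q}=\boldsymbol\sigma. \tag{1}
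$$

Here $\boldsymbol\mu$ holds the closure forces, and $\boldsymbol\sigma$ holds prescribed closure accelerations, usually zero. ID maps $(\boldsymbol q,\dot{\boldsymbol q},\ddot{\boldsymbol q},\boldsymbol\mu)$ to $\boldsymbol\tau$. FD maps $(\boldsymbol q,\dot{\boldsymbol q},\boldsymbol\tau,\boldsymbol\sigma)$ to $(\ddot{\boldsymbol q},\boldsymbol\mu)$. Derivatives refer to these maps in the spanning-tree variables. Whenever FD is used, we assume that $\boldsymbol M$ is positive definite and that $\boldsymbol J$ has full row rank at the given state.

**Connectivity:** The parent of body $i$ is $\lambda(i)$. The *connectivity graph* has the moving bodies as vertices, and the joints and closures between them as edges. A *tree decomposition* of width $w$ is a tree of bags, each holding at most $w+1$ bodies. Every body and every edge lies in some bag, and the bags containing any one body form a connected subtree. The treewidth is the least possible $w$.

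We assume that a decomposition of width $w\ge1$ with $\mathcal O(N)$ bags is given. For fixed $w$, one can be found in linear time [29]. Bounded treewidth permits any number of loops, including long or overlapping ones. Contacts with the ground do not affect it.

**Dynamics:** Let $\boldsymbol G_i$ be the pose of body $i$, and let $\boldsymbol H_i(\boldsymbol q_i)$ be the transform across joint $i$. In ground-frame spatial notation [2], each joint contributes

$$
\begin{aligned}
\boldsymbol G_i&=\boldsymbol G_{\lambda(i)}\boldsymbol H_i(\boldsymbol q_i), &
\boldsymbol v_i&=\boldsymbol v_{\lambda(i)}+\boldsymbol S_i\dot{\boldsymbol q}_i,\\
\boldsymbol\tau_i&=\boldsymbol S_i^\top\boldsymbol f_i^C, &
\boldsymbol a_i&=\boldsymbol a_{\lambda(i)}+\boldsymbol S_i\ddot{\boldsymbol q}_i+\boldsymbol v_i\times\boldsymbol S_i\dot{\boldsymbol q}_i .
\end{aligned}\tag{2}
$$

A closure $e$ between bodies $i$ and $j$ contributes

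$$
\boldsymbol J_{e,i}\boldsymbol a_i+\boldsymbol J_{e,j}\boldsymbol a_j+\boldsymbol c_e=\boldsymbol\sigma_e, \tag{3}
$$

and each body contributes the force balance

$$
\boldsymbol f_i^C-\sum_{\lambda(j)=i}\boldsymbol f_j^C+\sum_e\boldsymbol J_{e,i}^\top\boldsymbol\mu_e
=\boldsymbol I_i(\boldsymbol a_i-\boldsymbol a_g)+\boldsymbol v_i\times^*\boldsymbol I_i\boldsymbol v_i. \tag{4}
$$

The matrices $\boldsymbol S_i$ and $\boldsymbol I_i$ depend on the pose of body $i$. The terms $\boldsymbol J_{e,i}$ and $\boldsymbol c_e$ depend only on the poses and velocities of the two bodies of $e$.

**Local Systems:** A *local system* is a smooth system $F(z,x)=0$ with inputs $x$ and unknowns $z$, considered near a solution where the square Jacobian $F_z$ is invertible. Each scalar equation contains at most $\Delta$ variables, and each variable occurs in at most $\Delta$ equations, for an absolute constant $\Delta$. Every input, unknown, and equation has its own label. The set of labels is $\Lambda$, and $n=|\Lambda|$.

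A *layout* is a rooted binary tree whose leaves are the labels. The children of an internal node $v$ are written $v'$ and $v''$, and $\Lambda_v$ is the set of leaves in the subtree of $v$. A tuple of labels is *split* at $v$ if some, but not all, of its members lie in $\Lambda_v$. The layout has *congestion* $b$ if each node splits at most $b$ pairs consisting of an equation and one of its variables.

**Lemma 1.** *In $\mathcal O(wN)$ operations, ID and FD can be written, separately or together, as a local system with $n=\mathcal O(wN)$ labels and a layout of congestion $b=\mathcal O(w)$. Each node splits $\mathcal O(1)$ pairs of labels that belong to the same joint.*

The proof is in App. A. Inertial and geometric parameters of individual bodies and joints may be included among the inputs.

**Cost Model:** Exact real arithmetic, comparisons, and operations on indices have unit cost. The derivatives through order $k$ of a single scalar equation in (2)–(4) are assumed to cost $k^{\mathcal O(1)}$ operations. This holds for fixed formulas in arithmetic and trigonometric functions. We write $\mathrm{poly}(r)$ for a polynomial bound in $r$.

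## III. Extending Recursive Factorizations for Tensorial Use

For a joint $j$ on the path from body $i$ to the root, the mass matrix satisfies $\boldsymbol M_{ji}=\boldsymbol S_j^\top(\boldsymbol I_i^C\boldsymbol S_i)$, where $\boldsymbol I_i^C$ is the composite inertia. The two indices thus interact through a single short vector. The following definition extends this property to any number of indices.

A tensor $\mathcal X$ has a finite set $\Omega$ of index names, and an entry $\mathcal X_{\mathbf i}$ for each tuple $\mathbf i\in\Lambda^\Omega$. Tensors on smaller index ranges are padded with zeros.

**Definition 1.** A *tree form* of width $r$ for $\mathcal X$ consists of a vector $e_\ell(B)\in\mathbb R^r$ for each leaf $\ell$ and each $B\subseteq\Omega$, a bilinear map $\beta_v:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ for each internal node, and a vector $\gamma$, such that

$$
\phi_\ell(\mathbf i)=e_\ell(\{a:i_a=\ell\}),\qquad
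\phi_v(\mathbf i)=\beta_v\big(\phi_{v'}(\mathbf i),\phi_{v''}(\mathbf i)\big),\qquad
\mathcal X_{\mathbf i}=\gamma^\top\phi_{\rm root}(\mathbf i). \tag{5}
$$

The *state* $\phi_v(\mathbf i)$ depends only on the indices that lie in $\Lambda_v$. We therefore also write $\phi_v(\mathbf i)$ for a partial tuple $\mathbf i\in\Lambda_v^B$, with the other indices understood to lie outside $\Lambda_v$. The state of the empty tuple is $\phi_v^0$.

Define the *transfer matrices* by

$$
T_{v'}p=\beta_v(p,\phi^0_{v''}),\qquad T_{v''}p=\beta_v(\phi^0_{v'},p).
$$

For $u$ in the subtree of $v$, let $T_{u\to v}$ be their product along the path from $u$ up to $v$, with $T_{v\to v}$ the identity. Then

$$
\phi_v(\mathbf i)=T_{u\to v}\,\phi_u(\mathbf i)\qquad(\mathbf i\in\Lambda_u^B). \tag{6}
$$

One upward pass gives all $\phi_v^0$, and one downward pass gives all $\gamma_v=T_{v\to\rm root}^\top\gamma$. In particular, the entries $\gamma_\ell^\top e_\ell(\Omega)$ of a vector are all found in $n\,\mathrm{poly}(r)$ operations.

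**Lemma 2.** *For tensors of fixed order, the following tree forms can be constructed in $n$ times a polynomial in the widths.*

- **T1)** *A tensor given by a list of its nonzero entries, with at most $s$ of their index tuples split at any node, has a form of width $s+2$.*
- **T2)** *If two tensors have widths $r$ and $\tilde r$, their sum has width $r+\tilde r$ and their product has width $r\tilde r$, for any pattern of shared indices.*
- **T3)** *Summing a tensor of width $r$ over one index gives width $2r$.*
- **T4)** *The inverse of a nonsingular square submatrix of a matrix of width $r$ has width $4r+2$. The absolute value of the determinant is obtained at the same cost.*

*Proof.* For T1, the state of $\mathbf i\in\Lambda_v^B$ has the following coordinates:

- the indicator that $B=\emptyset$;
- the value $\mathcal X_{\mathbf i}$ if $B=\Omega$, and zero otherwise;
- for each listed tuple $\mathbf t$ split at $v$, the indicator that $\mathbf i$ is exactly the part of $\mathbf t$ in $\Lambda_v$.

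Each indicator at $v$ is a product of one indicator from each child. The value coordinate is a sum of products. It contains the value at either child times the empty indicator at the other. It also contains $\mathcal X_{\mathbf t}$ times the two indicators of $\mathbf t$, for each $\mathbf t$ that lies in $\Lambda_v$ and is split at its children. This recursion is bilinear. The nodes splitting a tuple are found by climbing from its leaves to their lowest common ancestor.

For T2, extend both forms to the union of their index names by letting each leaf vector ignore the added names. Then take the direct sum or the tensor product of the states.

For T3, let $a$ be the summed index. Use the pair of states $\big(\phi_v(\mathbf i),\ \sum_{\ell\in\Lambda_v}\phi_v(\mathbf i,\,i_a=\ell)\big)$. At a leaf it equals $(e_\ell(B),e_\ell(B\cup\{a\}))$. Pairs combine by

$$
\big((p,\bar p),(p',\bar p')\big)\mapsto\big(\beta_v(p,p'),\ \beta_v(\bar p,p')+\beta_v(p,\bar p')\big),
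$$

and $\gamma$ is applied to the second component at the root.

T4 is proved in App. B. ∎

## IV. Derivatives of ID and FD of Any Order

### A. Preliminaries

Let $y(x)=(x,z(x))$ collect all variables of a local system. An *expression* is built from $y$, from constant scalars and vectors, and from constant sparse matrices with $\mathcal O(b)$ nonzero entries split at each node. The allowed operations are:

- **E1)** sums and products, with any shared indices, and summation over an index;
- **E2)** partial differentiation with respect to $x$, which adds an index;
- **E3)** the inverse, or $\log|\det|$, of a nonsingular square submatrix;
- **E4)** a smooth function applied to a scalar, or to selected entries of a vector.

The scalar functions in E3–E4, and any fixed number of their derivatives, are assumed to have unit cost. An expression is *fixed* when its sequence of operations is fixed. Its constant arrays and selected label sets are part of the input.

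The constants include the Kronecker delta, masks that select a block, and, by Lemma 1, matrices that identify the labels of $\boldsymbol q_i$, $\dot{\boldsymbol q}_i$, $\ddot{\boldsymbol q}_i$, and $\boldsymbol\tau_i$. Thus $\boldsymbol M=\partial\,\mathrm{ID}/\partial\ddot{\boldsymbol q}$, its inverse, and all the usual contractions are expressions.

The Lie derivatives used in [1] for multi-DoF joints are also covered. The chart coordinates of joint $i$ change at a rate $\boldsymbol E_i(\boldsymbol q_i)\dot{\boldsymbol q}_i$. Add this rate as an unknown of the joint. Its derivative with respect to $\dot{\boldsymbol q}$ is the block-diagonal matrix $\boldsymbol E$, and the Lie derivative of $\mathcal X$ is the expression $(\partial\mathcal X/\partial\boldsymbol q)\boldsymbol E$.

### B. Fixed expressions

**Proposition 1.** *For each fixed expression there is a constant $C$ with the following property. At any solution of a local system with congestion $b\ge1$ where the expression is defined, a tree form of width $\mathcal O(b^C)$ for its value can be constructed in $\mathcal O(nb^C)$ operations.*

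*Proof.* We first remove all differentiations. Let

$$
\mathcal F^{(p)}_{c,j_1,\dots,j_p}=\frac{\partial^pF_c}{\partial y_{j_1}\cdots\partial y_{j_p}}\Big|_{y(x)},
\qquad
\mathcal Y=\frac{\partial y}{\partial x}=\begin{bmatrix}I\\-F_z^{-1}F_x\end{bmatrix}.
$$

The matrix $\mathcal Y$ is obtained from $\mathcal F^{(1)}$ and constants by E1 and E3. The chain rule gives

$$
\partial_j\mathcal F^{(p)}_{c,j_1,\dots,j_p}=\sum_\ell\mathcal F^{(p+1)}_{c,j_1,\dots,j_p,\ell}\,\mathcal Y_{\ell j}.
$$

We also have $\partial_jA^{-1}=-A^{-1}(\partial_jA)A^{-1}$ and $\partial_j\log|\det A|=\mathrm{tr}(A^{-1}\partial_jA)$. Apply these identities, the product rule, and the scalar chain rule, starting with the innermost derivative. The result uses only E1, E3, and E4, applied to $y$, to constants, and to finitely many $\mathcal F^{(p)}$. Its length depends only on the original expression.

A nonzero entry of $\mathcal F^{(p)}$ can be split at $v$ only if $v$ separates its equation from one of that equation's variables. At most $b\Delta^p$ entries are therefore split at any node. A vector has no split entries. Hence T1 applies to every starting tensor.

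Operations E1 and E3 are handled by T2–T4. For E4, compute all entries of the scalar or vector, apply the function, and use T1 again. There is a fixed number of steps, and each increases the width at most polynomially. ∎

### C. Derivatives of growing order

Repeated use of the product rule makes the preceding width bound grow at least exponentially with the order. A different construction avoids this growth.

**Proposition 2.** *Consider a local system with congestion $b\ge1$, and let $k\ge2$. The tensors $\partial^pz/\partial x^p$, $1\le p\le k$, have tree forms of width $(bk)^{\mathcal O(b)}$ with common maps $\beta_v$ and a common $\gamma$. A leaf vector depends only on whether the output index is at that leaf and on how many derivative indices are there. Given the derivatives of $F$ through order $k$, the construction takes $n(bk)^{\mathcal O(b)}$ operations.*

*Proof.* The idea is to write each derivative as one coefficient of a product of local factors.

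*Step 1: A triangular fixed-point system.* Translate the solution to $x=0$, $z=0$. Replace $F$ by its Taylor polynomial of degree $k$, which leaves the derivatives of $z$ through order $k$ unchanged. Write $F=Az-Q(z,x)$ with $A=F_z(0,0)$. Then $Q(0,0)=0$ and $Q_z(0,0)=0$.

By T1, $A$ has width $b+2$. App. B solves $Az=\eta$ by the upward and downward linear passes (13)–(14), which carry $\mathcal O(b)$ numbers along each edge of the layout. Let $\zeta$ list $\eta$, these intermediate numbers, and $z$, in the order in which they are computed. The passes, together with $\eta=Q(z,x)$, form a polynomial system

$$
\zeta=\Phi(\zeta,x),\qquad \Phi(0,0)=0,\qquad \Phi_\zeta(0,0)\ \text{strictly lower triangular}. \tag{7}
$$

Place the equation for $\eta_c$ at leaf $c$, and place each equation of the passes at the node that evaluates it. Every node receives $\mathcal O(b)$ equations, in $\mathcal O(b)$ variables altogether.

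*Step 2: An explicit series.* We use the Lagrange–Good theorem [26], [27] in the following form. Let $h$ and $\Phi_c$ be polynomials in $\zeta$, and let $\zeta(t)$ be the formal solution of $\zeta_c=t_c\Phi_c(\zeta)$. Then

$$
\frac{h(\zeta(t))}{\det\!\big(I-\mathrm{diag}(t)\,\Phi_\zeta(\zeta(t))\big)}
=\sum_{\alpha\ge0}t^\alpha\,[\zeta^\alpha]\big(h\,\Phi^\alpha\big), \tag{8}
$$

where $\Phi^\alpha=\prod_c\Phi_c^{\alpha_c}$ and brackets extract a coefficient. The condition $\Phi_c(0)\ne0$, sometimes included in this theorem, is unnecessary, because each coefficient of (8) is a polynomial identity in the coefficients of $h$ and $\Phi$.

Treat $x$ as a parameter. By strict triangularity, there is a weighted maximum norm in which $\|\Phi_\zeta(0,0)\|\le1/8$. On a small complex ball $\|\zeta\|\le\epsilon$, and for sufficiently small complex $x$, we have $\|\Phi_\zeta\|\le1/4$ and $\|\Phi(0,x)\|\le\epsilon/8$. If all $|t_c|\le2$, the map $\zeta\mapsto\mathrm{diag}(t)\Phi(\zeta,x)$ is then a contraction of this ball. Its fixed point is holomorphic in $(t,x)$, and the determinant in (8) does not vanish.

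The series therefore converges at $t=(1,\dots,1)$, locally uniformly in $x$. Choose $h=z_i\det(I-\Phi_\zeta)$. The determinants cancel, leaving

$$
z_i(x)=\sum_{\alpha\ge0}[\zeta^\alpha]\Big(z_i\det(I-\Phi_\zeta)\,\Phi^\alpha\Big). \tag{9}
$$

Coefficients in $x$ may be extracted term by term.

*Step 3: Only $\alpha_c\le2k$ matters.* A contribution to the coefficient of $x^\kappa\zeta^\alpha$, with $|\kappa|\le k$, selects one monomial from each of the $|\alpha|$ factors of $\Phi^\alpha$. At most $k$ selected monomials contain an input. These include all selected monomials of degree zero in $\zeta$, since $\Phi(0,0)=0$.

The selected monomials have total degree at most $|\alpha|$ in $\zeta$. So there are no more of degree at least two than of degree zero, and hence at most $k$ of them. All but at most $2k$ selected monomials are thus multiples of a single component of $\zeta$.

By (7), such a linear monomial of $\Phi_c$ involves a component with index less than $c$. Fix $c$ and count the factors with index at most $c$. Comparing with the total degree available in the components of index less than $c$ gives

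$$
\sum_{c'\le c}\alpha_{c'}-2k\ \le\ \sum_{c'<c}\alpha_{c'}.
$$

Hence $\alpha_c\le2k$, independently of the size of the system.

*Step 4: A product of local factors.* Introduce anticommuting symbols $\bar\psi_c,\psi_c$. For any matrix $D$,

$$
\prod_c\Big(\bar\psi_c\sum_{c'}D_{cc'}\psi_{c'}\Big)=\det D\ \prod_c\bar\psi_c\psi_c .
$$

Define

$$
\Theta_c=\bar\psi_c\Big(\psi_c-\sum_{c'}\frac{\partial\Phi_c}{\partial\zeta_{c'}}\psi_{c'}\Big)\sum_{a=0}^{2k}\Big(\frac{\Phi_c}{\zeta_c}\Big)^a .
$$

These factors are even in the anticommuting symbols, so they commute.

To *extract* $\zeta_c$ will mean to take the coefficient of $\zeta_c^0\bar\psi_c\psi_c$. To extract $x_j$ will mean to take the coefficient of $x_j^0$. Let $\langle\cdot\rangle$ denote extraction of all variables. Steps 2 and 3 give, for $|\kappa|\le k$,

$$
\partial^\kappa z_i(0)=\Big\langle\, z_i\ \prod_j\kappa_j!\,x_j^{-\kappa_j}\ \prod_c\Theta_c\Big\rangle. \tag{10}
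$$

*Step 5: The tree form.* Place $\Theta_c$ at the node of its equation, the factor $z_i$ at leaf $i$, and the factor $\kappa_j!\,x_j^{-\kappa_j}$ at leaf $j$. Treat $\zeta_c,\bar\psi_c,\psi_c$ as one variable. Regard every original input and unknown as occurring at its own leaf, whatever $i$ and $\kappa$ are.

Call a variable *open* at $v$ if it occurs both inside and outside the subtree of $v$. It is then either carried by the edge above $v$, or belongs to an equation–variable pair split at $v$. So $\mathcal O(b)$ variables are open.

Let $\phi_v$ be the product of the factors in the subtree of $v$, after extraction of the variables that occur only there. Extractions commute with each other, and with multiplication by even factors free of the extracted variable. Therefore $\phi_v$ is obtained by multiplying $\phi_{v'}\phi_{v''}$ by the factors at $v$, and extracting the variables that are no longer open. This map is bilinear and does not depend on $i$ or $\kappa$. The state at the root is (10).

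Each variable occurs in $\mathcal O(b)$ factors, with exponents of magnitude $\mathcal O(k^2)$. All states at $v$ thus lie in the span of the even monomials in $\mathcal O(b)$ variables with exponents of magnitude $\mathcal O(bk^2)$. This space has dimension $(bk)^{\mathcal O(b)}$. Define $\beta_v$ on these spaces by discarding monomials outside the range, which changes no actual state. Each $\beta_v$, and the $\mathcal O(k)$ vectors at each leaf, can be tabulated in $(bk)^{\mathcal O(b)}$ operations. ∎

## V. Efficient Implementation and Algorithm

Evaluating (5) directly takes a full pass for each entry. This section removes that cost, and then avoids the zero entries.

### A. Single entries

Transfer matrices are usually singular, so a path product cannot be recovered by dividing two products that end at the root. We instead record the places where the rank falls. We use the fact that lowest common ancestors, and ancestors at a given depth, can be found in constant time after linear preprocessing [30], [31].

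**Lemma 3.** *After $n\,\mathrm{poly}(r)$ operations on a tree form of width $r$, any product $T_{v\to u}$ is available in $\mathrm{poly}(r)$ operations. Any entry with $m$ indices is available in $\mathrm{poly}(r,m)$ operations.*

*Proof.* Consider any rooted tree whose edges carry $r\times r$ matrices of rank at most $\nu$. We use induction on $\nu$, starting from $\nu=r$ for the layout. If $\nu=0$, every nonempty product is zero.

For $\nu>0$, mark the root and proceed downward. Let $c(v)$ be the nearest marked proper ancestor of $v$, and store $P_v=T_{v\to c(v)}$. This takes at most one multiplication per node. Mark $v$ if $\operatorname{rank}P_v<\nu$.

If $v$ is unmarked, then $\operatorname{rank}P_v=\operatorname{rank}T_v=\nu$, so $\ker P_v=\ker T_v$. Store a matrix $W_v$ with $W_vP_v=T_v$. The marked nodes, with parents $c(v)$ and matrices $P_v$, form a tree with ranks at most $\nu-1$. Preprocess it recursively.

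Let $v$ be a proper descendant of $u$, and let $t$ be the child of $u$ toward $v$. Suppose first that no marked node lies strictly between $v$ and $u$, which is equivalent to $c(v)=c(t)$. If $t=v$, the product is $T_v$. Otherwise $t$ is unmarked and $P_v=P_tT_{v\to t}$, so

$$
T_{v\to u}=T_tT_{v\to t}=W_tP_v .
$$

In the remaining case, let $a$ and $a'$ be the lowest and highest marked nodes strictly between $v$ and $u$. Then $a=c(v)$, and $a'$ is the child of $c(t)$ toward $a$ in the tree of marked nodes. We have

$$
T_{v\to u}=T_{a'\to u}\,T_{a\to a'}\,P_v .
$$

The first factor falls under the previous case, and the second takes one recursive query. There are at most $r$ levels, which proves the first claim.

For an entry, sort its leaves from left to right. The lowest common ancestors of consecutive distinct leaves are the at most $m-1$ nodes where the paths from these leaves merge. Evaluate (5) at these nodes, and use (6) along the paths between them and up to the root. ∎

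### B. All nonzero entries

To handle cancellation, we solve a slightly more general problem. For a node $v$, a nonempty set $B\subseteq\Omega$, and a subspace $K\subseteq\mathbb R^r$, the procedure $\mathrm{List}(v,B,K)$ must report every $\mathbf i\in\Lambda_v^B$ with $\phi_v(\mathbf i)\notin K$, together with its state. The nonzero entries are given by $\mathrm{List}(\mathrm{root},\Omega,\ker\gamma^\top)$.

The *apex* of a tuple is the lowest common ancestor of its leaves. Let $U_u^B$ be the span of the states $\phi_u(\mathbf i)$ over $\mathbf i\in\Lambda_u^B$. Let $D_u^B$ be the span over the tuples with apex $u$. At a leaf, both are spanned by $e_u(B)$. At an internal node, bilinearity gives

$$
D_u^B=\sum_{(B',B'')}\operatorname{span}\beta_u\big(U_{u'}^{B'},U_{u''}^{B''}\big),\qquad
U_u^B=D_u^B+T_{u'}U_{u'}^B+T_{u''}U_{u''}^B, \tag{11}
$$

where the sum is over ordered partitions of $B$ into two nonempty parts. One upward pass computes bases of all these spaces.

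For $u$ in the subtree of $v$, put $K_u=\{p:T_{u\to v}p\in K\}$. Call $u$ *active* if $D_u^B\not\subseteq K_u$. By (6), this holds exactly when $u$ is the apex of a tuple that must be reported.

**Algorithm 1:** $\mathrm{List}(v,B,K)$

1. Find the active nodes.
2. For each active leaf $u$, report the tuple with all indices at $u$, with state $T_{u\to v}e_u(B)$.
3. For each active internal node $u$ and each partition $(B',B'')$ in (11):
   - Set $K'=\{p:\beta_u(p,U_{u''}^{B''})\subseteq K_u\}$.
   - For each $\mathbf i'$ from $\mathrm{List}(u',B',K')$, set $K''=\{p:\beta_u(\phi_{u'}(\mathbf i'),p)\in K_u\}$ and call $\mathrm{List}(u'',B'',K'')$.
   - For each resulting $\mathbf i''$, report $(\mathbf i',\mathbf i'')$, with state $T_{u\to v}\beta_u(\phi_{u'}(\mathbf i'),\phi_{u''}(\mathbf i''))$.

**Lemma 4.** *For a tensor of fixed order, after $n\,\mathrm{poly}(r)$ preprocessing operations, Algorithm 1 reports each required tuple exactly once. If there are $Z$ such tuples, it takes $(1+Z)\,\mathrm{poly}(r)$ operations.*

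*Proof.* We first implement Line 1. Order the nodes of each subtree as left subtree, root, right subtree. For a node $t$, consider the sequence of vectors $T_{u\to t}p$, where $u$ runs through the subtree of $t$ in this order and $p$ runs through a basis of $D_u^B$. Keep each vector that is outside the span of its predecessors, and tag it with its node $u$. Call these at most $r$ vectors the *forward witnesses* of $t$. Define *backward witnesses* from the reversed sequence.

A linear dependence on earlier vectors survives any linear map. The witnesses of $t$ can therefore be selected from the transferred witnesses of its two children and a basis of $D_t^B$. Computing them for all nodes takes $n\,\mathrm{poly}(r)$ operations.

The first vector of the sequence that lies outside $K_t$ must be a forward witness, since all its predecessors lie in $K_t$. Likewise, the last such vector is a backward witness. So $\mathrm{poly}(r)$ operations either show that the subtree of $t$ has no active node, or find its first and last active nodes.

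In the latter case, jump to their lowest common ancestor $u$. Subtrees are intervals of the ordering, so the subtree of $u$ contains all active nodes in the subtree of $t$. Test $u$, and repeat the search at its two children. Lemma 3 supplies the required subspaces.

If $u$ is not active, then both of its child subtrees contain active nodes. The successful searches thus form a binary tree in which every search with fewer than two children finds an active node. With $a\ge1$ active nodes, there are at most $2a-1$ successful searches, and each starts at most two others. Since $a\le Z$, Line 1 costs $(1+Z)\,\mathrm{poly}(r)$.

Now consider Line 3. The states $\phi_{u''}(\mathbf i'')$ span $U_{u''}^{B''}$. Hence $\phi_{u'}(\mathbf i')\notin K'$ holds exactly when $\mathbf i'$ has a completion that must be reported, and the second call returns exactly these completions. Each tuple has one apex and one partition there. Correctness follows by induction on $|B|$. For $|B|=1$, only leaves can be active.

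For the cost, there are fewer than $2^{|B|}$ first calls per active node. They return at most $Z$ partial tuples in total, since each partial tuple has a completion. There is one second call per partial tuple, and these calls also return at most $Z$ tuples in total. All recursive calls have fewer index names, so the same induction gives the stated bound. ∎

### C. Total complexity

For a mechanism, the solution $z$ is itself available within the following bounds. Poses and velocities come from a forward pass. The remaining equations are linear in the remaining unknowns, and are solved as in App. B.

**Theorem 1.** *For every fixed expression in ID and FD there is a constant $C$ with the following property. Consider a mechanism satisfying the assumptions of Sec. II, with $N$ bodies and a tree decomposition of width $w$, at any state where the expression is defined. After $\mathcal O(w^CN)$ deterministic operations:*

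1. *any requested entry is obtained in $\mathcal O(w^C)$ operations;*
2. *all $Z$ nonzero entries are obtained in $\mathcal O(w^C(1+Z))$ operations.*

*For bounded $w$, the total cost $\mathcal O(N+Z)$ is proportional to the size of the input plus the output.*

*Proof.* Lemma 1 and Proposition 1 give a tree form whose width is polynomial in $w$, with $n=\mathcal O(wN)$. Apply Lemmas 3 and 4. ∎

**Theorem 2.** *Consider the same mechanisms, and let $k\ge2$. After $N(wk)^{\mathcal O(w)}$ operations, any partial derivative of order at most $k$ of any component of ID or FD, in the joint charts, is obtained in $(wk)^{\mathcal O(w)}$ operations.*

*If the inputs are perturbed independently, with given moments through order $2k$, then the exact mean and variance of the degree-$k$ Taylor polynomial of any one component cost $N(wk)^{\mathcal O(w)}$ operations.*

*Proof.* The first claim follows from Lemma 1, Proposition 2, and Lemma 3.

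For the second, let $x_j$ be the perturbation of input $j$, and let $e_j(a)$ be its leaf vector for $a$ differentiations. A tree form is multilinear in its leaf vectors. Fix the output index, and give each input leaf the vector

$$
\sum_{a=0}^k\frac{\theta^a\,\mathbb E[x_j^a]}{a!}\,e_j(a).
$$

Evaluate (5) modulo $\theta^{k+1}$ and sum the coefficients. By independence, the result is the mean of the Taylor polynomial with its constant term removed.

For the second moment, take the tensor product of two copies of the form, with input leaf vectors

$$
\sum_{a,a'=0}^k\frac{\theta^a\vartheta^{a'}\,\mathbb E[x_j^{a+a'}]}{a!\,a'!}\,e_j(a)\otimes e_j(a').
$$

Evaluate modulo $\theta^{k+1}$ and $\vartheta^{k+1}$, and again sum the coefficients. Both evaluations cost $n\,\mathrm{poly}(r,k)$, where $r=(wk)^{\mathcal O(w)}$. ∎

## VI. Performance and Limits

### A. Consequences for kinematic trees

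*Example 1:* Without closures, $\boldsymbol\tau_i$ is a sum of terms $\boldsymbol S_i^\top\boldsymbol f_l$, where $\boldsymbol f_l$ is the right side of (4) for a body $l$ in the subtree of $i$. Each term depends only on the joints between $l$ and the root. A nonzero partial derivative of ID therefore has all its joint indices on one root path. For fixed $k$, Theorem 1 gives the full tensor of order-$k$ partials in $\mathcal O(Nd^k)$ operations. This recovers the $\mathcal O(Nd^2)$ bound of [1]. Contracting the output index with a vector recovers the $\mathcal O(Nd)$ bound of [10].

*Example 2:* The larger gains occur when intermediate tensors are dense. Let $\mathcal H_i$ be the Hessian of component $i$ of FD. For a centered Gaussian perturbation with covariance $\Sigma$, the quadratic Taylor term has mean $\frac12\mathrm{tr}(\mathcal H_i\Sigma)$ and variance $\frac12\mathrm{tr}(\mathcal H_i\Sigma\mathcal H_i\Sigma)$. These are vector expressions when $\Sigma$ is diagonal, or is itself an expression.

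The table lists costs for a serial chain with single-DoF joints and diagonal $\Sigma$. The middle column counts direct evaluation, with $\mathcal O(N)$ work for each entry, direction, or pair of directions. It is a baseline, not a lower bound for AD.

| Quantity | Direct use of AD | Theorem 1 |
|---|---|---|
| Any $N$ prescribed second-order partials of FD | $\mathcal O(N^2)$ | $\mathcal O(N)$ |
| $\mathrm{tr}(\mathcal H_i\Sigma)$ for all $i$ | $\mathcal O(N^2)$ | $\mathcal O(N)$ |
| $\mathrm{tr}(\mathcal H_i\Sigma\mathcal H_i\Sigma)$ for all $i$ | $\mathcal O(N^3)$ | $\mathcal O(N)$ |
| Diagonal of the Hessian of $\log\det\boldsymbol M$ | $\mathcal O(N^2)$ | $\mathcal O(N)$ |
| Scalar curvature of the metric $\boldsymbol M$ | $\mathcal O(N^3)$ | $\mathcal O(N)$ |

The exact Newton direction for any fixed scalar expression with nonsingular Hessian is also an expression, and so costs $\mathcal O(N)$.

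### B. Mechanisms of unbounded treewidth

A family of graphs is *minor-closed* if it is closed under deleting vertices or edges and contracting edges. Such a family either has bounded treewidth or contains every rectangular grid [32]. Theorem 1 covers the first case, and the next theorem covers the second.

**Theorem 3.** *Consider the mechanisms of Sec. II whose connectivity graphs lie in a minor-closed family of unbounded treewidth.*

1. *For arbitrarily large $N$, there is such a mechanism for which every tree form of the first-order partials of FD, on any layout, has width $\Omega(\sqrt N)$.*
2. *Suppose that, for one exponent $c\ge1$, every fixed scalar expression can be evaluated on these mechanisms in $\mathcal O(N^c)$ operations. Then, for every fixed $k$, the $k$-cliques of a graph with $p$ vertices can be counted in $\mathcal O(p^{3c})$ operations.*

*Proof.* We realize an arbitrary matrix $A\in\mathbb R^{m\times p}$ as a block of partials of FD. Take bodies $(i,j)$ of unit mass, with $0\le i\le m$ and $1\le j\le p$. Row $0$ is a serial chain of horizontal prismatic joints attached to the ground. Column $j$ is a serial chain of vertical prismatic joints attached to body $(0,j)$. The horizontal and vertical displacements of body $(i,j)$ are

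$$
X_j=\sum_{l=1}^jq_{0l},\qquad Y_{ij}=\sum_{l=1}^iq_{lj}.
$$

Set $X_0=Y_{i0}=0$ for the ground. For $i\ge1$, add a sliding contact between $(i,j)$ and $(i,j-1)$ that imposes

$$
Y_{ij}-Y_{i,j-1}=\Big(\sum_{l=1}^iA_{lj}\Big)(X_j-X_{j-1}).
$$

Finally, add closures that prescribe $\ddot q_{0j}=\sigma_j$. The connectivity graph is a grid. There is one closure per joint coordinate, and together they determine all accelerations. So $\boldsymbol J$ is invertible.

Sum the contact equations along row $i$, and subtract the sum for row $i-1$. This gives $q_{ip}=\sum_jA_{ij}q_{0j}$, and the same relation holds for accelerations. Hence

$$
\partial\ddot q_{ip}/\partial\sigma_j=A_{ij}.
$$

For the first claim, take $m=p\ge2$ and $A_{ij}=1/(i+j)$. This is a Cauchy matrix, so all its square submatrices are invertible. Any layout has a node $v$ containing between $p/3$ and $2p/3$ of the column labels. One of $\Lambda_v$ and its complement holds at least $p/2$ row labels, and the other holds at least $p/3$ column labels. The corresponding block has rank at least $p/3$. By (5), it factors through the state at $v$, so its rank is at most the width. Since $N=p(p+1)$, the claim follows.

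For the second claim, let $A$ be the edge–vertex incidence matrix of a simple graph. Then $N=\mathcal O(p^3)$, and the adjacency matrix is the expression $\mathcal B_{jl}=(1-\delta_{jl})\sum_iA_{ij}A_{il}$. The scalar expression

$$
\sum_{j_1,\dots,j_k}\ \prod_{a<a'}\mathcal B_{j_aj_{a'}}
$$

equals $k!$ times the number of $k$-cliques. ∎

The first claim is unconditional. The reduction in the second uses only small integers, so it is also valid for bit operations. In that model, its conclusion would contradict the Exponential Time Hypothesis [33].

### C. Accuracy and constants

The results are exact operation counts, and no implementation or floating-point analysis is claimed. The constructed widths are large, as is the exponent in Theorem 2. Specialized algorithms such as [1], [10] should be expected to remain faster at the sizes of current robots.

Fixed scalar and vector expressions need only arithmetic, their scalar functions, and Gaussian elimination with row pivoting. Lemmas 3 and 4 also make exact rank decisions. Redundant constraints, changes of contact mode, and operations outside E1–E4, such as matrix square roots, are not covered.

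## VII. Conclusions

For kinematic trees and regular closed chains of bounded treewidth, every fixed expression in the tensor calculus of ID and FD can be evaluated in a number of exact operations proportional to its input and nonzero output. This settles the asymptotic cost in $N$ of all such quantities, including those for which no recursion has been derived. Partial derivatives of the dynamics also have a representation of size linear in $N$ and polynomial in the order. Among minor-closed families of connectivity graphs, bounded treewidth is exactly the condition under which every fixed expression has tree forms of bounded width. Reducing the constants and controlling rounding errors remain open.

## Appendix A: Construction of the Layout

*Proof of Lemma 1.* Regard (2)–(4) as scalar equations, with each pose represented by twelve matrix entries. The equations defining $\boldsymbol G,\boldsymbol v,\boldsymbol a,\boldsymbol f^C$ have a unit triangular Jacobian in these unknowns. For ID, the same holds after adding $\boldsymbol\tau$. For FD, eliminating these unknowns leaves (1), whose Jacobian in $(\ddot{\boldsymbol q},\boldsymbol\mu)$ is

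$$
\begin{bmatrix}\boldsymbol M&-\boldsymbol J^\top\\ \boldsymbol J&0\end{bmatrix}.
$$

This matrix is invertible under the assumptions of Sec. II.

Duplicate bags so that each has at most two children, and so that each body, joint, and closure is assigned its own bag containing the moving bodies it touches. There are still $\mathcal O(N)$ bags. Place in these bags:

- for joint $i$, the variables $\boldsymbol q_i,\dot{\boldsymbol q}_i,\ddot{\boldsymbol q}_i,\boldsymbol\tau_i,\boldsymbol f_i^C$ and equations (2);
- for closure $e$, the variables $\boldsymbol\mu_e,\boldsymbol\sigma_e$ and equation (3);
- for body $i$, the variables $\boldsymbol G_i,\boldsymbol v_i,\boldsymbol a_i$ and equation (4).

In every other bag containing body $i$, introduce a copy of $(\boldsymbol G_i,\boldsymbol v_i,\boldsymbol a_i)$. Equate it to the copy in the adjacent bag toward the body's own bag. Every equation then uses the copies in its own bag.

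Similarly, introduce a partial sum of the left side of (4) in each bag containing body $i$. It adds the contribution of that bag's joint or closure, if any, to the partial sums of the adjacent bags farther from the body's own bag. Equation (4) uses the final sum.

The new unknowns are defined by unit triangular equations, so the Jacobian remains invertible. Every equation now has boundedly many variables, and conversely. Each bag has $\mathcal O(w)$ labels, and equations involve only their own and adjacent bags. Including both ID and FD at most doubles these counts.

Replace each bag by a binary tree joining its labels and the trees of its child bags. Consider a node $v$ created for a given bag. Each component of the decomposition with that bag removed has its labels entirely inside or entirely outside $\Lambda_v$. So every equation–variable pair split at $v$ contains a label of that bag, and there are $\mathcal O(w)$ such pairs. For the same reason, $v$ can split the labels of a joint only if that joint is assigned to this bag. ∎

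## Appendix B: Inversion of a Tree Form

*Proof of T4.* Let $A$ be the selected nonsingular submatrix, and call its index names $\mathrm{row}$ and $\mathrm{col}$. We solve $A\xi=\eta$, with $\xi$ and $\eta$ set to zero outside the selected columns and rows.

**An equivalent sparse system.** Introduce $s_v=(p_v,h_v)\in\mathbb R^{2r}$ at every node. Set $p_\ell=e_\ell(\{\mathrm{col}\})\xi_\ell$ at the leaves and $h_{\rm root}=0$. At an internal node, impose

$$
p_v=T_{v'}p_{v'}+T_{v''}p_{v''},\qquad
h_{v'}^\top(\cdot)=h_v^\top T_{v'}(\cdot)+\gamma_v^\top\beta_v(\cdot,p_{v''}), \tag{12}
$$

together with the symmetric equation for $h_{v''}$.

An upward induction gives $p_v=\sum_{j\in\Lambda_v}\phi_v(\mathrm{col}=j)\,\xi_j$. A downward induction gives $h_v^\top\phi_v(\mathrm{row}=i)=\sum_{j\notin\Lambda_v}A_{ij}\xi_j$ for each selected row $i\in\Lambda_v$. Row $\ell$ of $A\xi=\eta$ therefore becomes the leaf equation

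$$
\gamma_\ell^\top e_\ell(\{\mathrm{row},\mathrm{col}\})\,\xi_\ell+h_\ell^\top e_\ell(\{\mathrm{row}\})=\eta_\ell .
$$

The equations defining the $s_v$ are unit triangular, and eliminating them leaves $A$. The enlarged system is thus square and nonsingular, with determinant $\pm\det A$.

**Elimination.** Proceed upward, using Gaussian elimination with row pivoting. At a leaf, eliminate $\xi_\ell$ if it is an unknown. At an internal node $v$, eliminate $s_{v'}$ and $s_{v''}$. Pass the unused equations to the parent.

When $v$ is processed, the unknowns being eliminated occur only in its own equations and those passed up by its children. The remaining system is nonsingular, so all necessary pivots exist among these equations. The unused equations involve only $s_v$ and are linearly independent, so there are at most $2r$ of them. At the root, these equations and $h_{\rm root}=0$ determine $s_{\rm root}$.

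Each node costs $\mathcal O(r^3)$ operations, and the pivots give $|\det A|$. No proper submatrix of $A$ is required to be invertible.

Let $\rho_v\in\mathbb R^{2r}$ be the right side passed up by $v$, padded with zeros. The elimination produces coefficient matrices for an upward pass

$$
\rho_\ell=c_\ell\eta_\ell,\qquad \rho_v=R_{v'}\rho_{v'}+R_{v''}\rho_{v''}, \tag{13}
$$

and a downward pass

$$
s_{\rm root}=\Gamma_{\rm root}\rho_{\rm root},\qquad
s_{v'}=V_{v'}s_v+L_{v'}\rho_{v'}+L'_{v'}\rho_{v''},\qquad
\xi_\ell=\chi_\ell^\top s_\ell+d_\ell\eta_\ell . \tag{14}
$$

Here and below, each formula has a counterpart with the two children exchanged.

**The tree form of the inverse.** Compute $\Gamma_{v'}=V_{v'}\Gamma_vR_{v'}+L_{v'}$ in a downward pass. By induction, $s_v=\Gamma_v\rho_v$ whenever $\eta$ is supported in $\Lambda_v$.

For $j\in\Lambda_v$, let $\rho_v(j)$ be the value of $\rho_v$ when $\eta$ is the unit vector at $j$. Define $\chi_i(i)=\chi_i$, and $\chi_v(i)=V_{v'}^\top\chi_{v'}(i)$ for $i\in\Lambda_{v'}$. Then $\xi_i=\chi_v(i)^\top s_v$ whenever $\eta$ vanishes on $\Lambda_v$. Coefficients belonging to unselected rows or columns are taken to be zero. For $i\in\Lambda_{v'}$ and $j\in\Lambda_{v''}$, we obtain

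$$
(A^{-1})_{ij}=\chi_{v'}(i)^\top\big(V_{v'}\Gamma_vR_{v''}+L'_{v'}\big)\rho_{v''}(j), \tag{15}
$$

while $(A^{-1})_{\ell\ell}=\chi_\ell^\top\Gamma_\ell c_\ell+d_\ell$.

Give the state at $v$ four blocks, of sizes $1$, $2r$, $2r$, and $1$. According as $\Lambda_v$ contains neither index, only $j$, only $i$, or both, the corresponding block holds $1$, $\rho_v(j)$, $\chi_v(i)$, or $(A^{-1})_{ij}$. The other blocks are zero. By (13), the recursion for $\chi_v$, and (15), this state is a bilinear function of the states of the children. Its last block at the root is the required entry, and the width is $4r+2$. ∎
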